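\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\renewcommand{\epsilon}{\varepsilon}

\title{A SHORT PROOF OF ERGODICITY\\ FOR THE ADAPTIVE GIBBS SAMPLER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodicity of an Adaptive MCMC algorithm is usually proved in three stages:
a moment bound for the adaptive chain, the containment condition, and a
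coupling. Chimisov, {\L}atuszy\'nski and Roberts took this route for an
Adaptive Random Scan Gibbs Sampler that changes its selection probabilities
only inside a set $B$.

We prove their theorem without any of the three stages. The error at time $n$
is a telescoping sum whose terms vanish unless the chain is in $B$, and the
sum tends to zero by dominated convergence. Only two classical facts about a
single Markov kernel are quoted.

A separate argument shows that, for targets with a density, the sampler
remains ergodic when the set $B$ is removed.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Markov Chain Monte Carlo (MCMC) algorithm samples approximately from a
distribution $\pi$ by iterating a kernel that preserves $\pi$. When a whole
family $P_\gamma$, $\gamma\in\Gamma$, of such kernels is available, an Adaptive
MCMC (AMCMC) algorithm tunes $\gamma$ as it runs. It alternates two moves:
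\begin{enumerate}
\item[(1)] draw $X_{n+1}\sim P_{\gamma_n}(X_n,\cdot)$;
\item[(2)] choose $\gamma_{n+1}$ in the light of everything seen so far.
\end{enumerate}
The second move destroys the Markov property. It therefore has to be proved
that the algorithm is \emph{ergodic}, meaning that the law $\Law(X_n)$
converges to $\pi$ in total variation.

The standard criterion comes from Roberts \& Rosenthal \cite{RR07}, who show by
coupling that diminishing adaptation and containment suffice. Containment asks
that the convergence time of $P_{\gamma_n}$ started from $X_n$ be bounded in
probability. Bai et al.\ \cite{BRR} verify it from a drift function shared by
all the kernels, and Craiu et al.\ \cite{Craiu} verify it for algorithms that
adapt only on a bounded set. The recent papers of Brown \& Rosenthal \cite{BR}
and Chotard \cite{Chotard} also proceed by containment and coupling.

For the Random Scan Gibbs Sampler (RSGS), the parameter is the vector of
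selection probabilities, or weights. {\L}atuszy\'nski et al.\ \cite{LRR}
settled the uniformly ergodic case. Chimisov et al.\ \cite{CLR} designed an
Adaptive RSGS (ARSGS) and studied the geometrically ergodic case, where the
drift function may vary with the weights. Their main result
\cite[Theorem 13]{CLR} is that the ARSGS is ergodic if it is modified to change
the weights only on a set $B$ where the drift functions are bounded. They
partition the parameter space and bound the moments of a drift function that
switches along the adaptive chain. They then pass to containment through the
argument of \cite{BRR}, which rests on quantitative convergence bounds, and
finish with the coupling theorem of \cite{RR07}.

Here we prove that result, Theorem \ref{thm:main} below, from two observations.
First, the error at time $n$ is the error of the initial kernel plus one term
for each change of kernel, and each such term is evaluated \emph{at the point
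where the change was made} (Lemma \ref{lem:tel}). That point lies in $B$, so no
control of the adaptive chain in the tails is required. Secondly, convergence
from $B$ is geometric uniformly in the weights, because a strict inequality
between operator norms survives a small perturbation (Lemma \ref{lem:unif}).
We quote no result about adaptive chains and no quantitative convergence bound.

Both proofs need diminishing adaptation. In \cite{CLR} it is read off from the
step sizes of the unmodified algorithm. The modified algorithm, however,
accumulates steps while the chain is outside $B$ and applies them all at once,
so we supply an argument for this point too (Lemma \ref{lem:dim}).

Several ingredients have a history. Telescoping comparisons with a frozen
kernel are used by Atchad\'e \& Rosenthal \cite{AR} and Andrieu \& Thoms
\cite{AT}. Our terms, summed over the time horizon, give the adaptation term in
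the Poisson equation method of Andrieu \& Moulines \cite{AM}; see also
\cite{LV}. Lemma 8 of \cite{Craiu} likewise sums a bound over all possible
times of a past visit to a set, there in order to prove tightness. Stability of
geometric ergodicity under perturbations in operator norm is classical
\cite{Kartashov}, and the finite cover of the parameter space is taken from
\cite{CLR}. Our contribution is to notice that the set $B$ localises the
telescoping sum, which can then be run back to time zero.

Section \ref{sec:kernels} concerns the non-adaptive kernels and Section
\ref{sec:alg} describes the algorithms. The theorem is proved in Section
\ref{sec:erg}. Sections \ref{sec:noB} and \ref{sec:general} contain two
complements which that proof does not use: ergodicity of the unmodified ARSGS,
left open in \cite{CLR}, and a version for general kernels. Section
\ref{sec:disc} is a brief discussion. The complements are proved in the
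Supplementary Material, Section \ref{sec:supp}.

\section{RSGS kernels and geometric ergodicity}\label{sec:kernels}

Let $\pi$ be a probability measure on a Borel set $\X\subset\mathbb{R}^d$, with
the coordinates grouped into $s$ blocks. The kernel $Pr_i$ redraws block $i$
from its full conditional distribution and is reversible with respect to $\pi$.
Fix $0<\epsilon<1/s$ and put
\[
\Gamma=\Big\{p\in[\epsilon,1]^s:\ \sum_{i=1}^s p_i=1\Big\},
\qquad
P_p=\sum_{i=1}^s p_i\,Pr_i .
\]
We write $|p|=\sum_i|p_i|$, $\tv{\mu}=\sup_A|\mu(A)|$ and $\Pi f=\pi(f)$. Both
the norm and the operator norm of $L_2(\pi)$ are denoted by $\|\cdot\|_2$. For
a $\pi$-invariant kernel $P$, the distance $\tv{P^n(x,\cdot)-\pi}$ does not
increase with $n$.

\begin{definition}
A set $C$ is small for $P$ if $P^m(x,\cdot)\ge\nu$ for all $x\in C$, for some
$m\ge1$ and some non-zero measure $\nu$. A drift function for $P$ is a
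measurable $V:\X\to[1,\infty]$, finite $\pi$-almost everywhere, such that
\begin{equation}\label{eq:drift}
PV\le\lambda V+bI_C
\end{equation}
for some $0<\lambda<1$, $0<b<\infty$ and some small set $C$.
\end{definition}

We keep the labels that \cite{CLR} gives to the assumptions. Finiteness of
drift functions is understood almost everywhere, as it is in (A2) and in the
derivation of (A3) in that paper.

\begin{enumerate}
\item[\bf(A2)] \emph{Geometric ergodicity.} For some $\gamma\in\Gamma$, the
kernel $P_\gamma$ is $\pi$-irreducible and aperiodic and has a drift function.
\item[\bf(A3)] \emph{Local simultaneous geometric drift.} For each
$\gamma\in\Gamma$, one function $V_\gamma$ is a drift function for all
$P_{\gamma'}$ with $\gamma'$ in a neighbourhood of $\gamma$, with the same
$\lambda$, $b$, $C$, $m$ and $\nu(\X)$.
\item[\bf(A4)] Each function $V_\gamma$ in (A3) is bounded on a given
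measurable set $B$.
\end{enumerate}

For a drift function $V$, let $\|\cdot\|_V$ be the operator norm on the space
of measurable functions $f$ on $\{V<\infty\}$, normed by $\sup|f|/V$. In the
two results that we quote, $P$ is a single $\pi$-invariant, $\pi$-irreducible,
aperiodic kernel.

\begin{theoremA}[{\cite[Theorem 15.0.1]{MT}}]
If $V$ is a drift function for $P$, then $\pi(V)<\infty$ and
$\|P^n-\Pi\|_V\to0$.
\end{theoremA}

\begin{theoremB}[{\cite{RR97,RT}; see \cite[Theorem 1]{GLR}}]
If $P$ is reversible, then $P$ has a drift function if and only if
$\|P-\Pi\|_2<1$.
\end{theoremB}

The next lemma is known, and we prove it for completeness. Comparisons of this
kind between RSGS kernels appear in \cite{LRR,JRR}, and the last step is that
of \cite{CLR}.

\begin{lemma}\label{lem:kernels}
Assume {\rm(A2)}. Then every $P_p$ is $\pi$-irreducible and aperiodic,
$\rho:=\sup_{p\in\Gamma}\|P_p-\Pi\|_2<1$, and {\rm(A3)} holds.
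\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:kernels}]
For any $p,q\in\Gamma$ the vector $q-\epsilon p$ is non-negative, so
\[
P_q=\epsilon P_p+(1-\epsilon)R
\]
for a $\pi$-invariant Markov kernel $R$. Hence $P_q^m\ge\epsilon^mP_p^m$. The
kernels therefore share irreducibility and aperiodicity, and a set that is
small for one of them is uniformly small for all. With $p$ as in (A2), Theorem
B and $\|R-\Pi\|_2\le1$ give $\rho\le\epsilon\|P_p-\Pi\|_2+1-\epsilon<1$.

By Theorem B again, every $P_p$ has a drift function $V_p$. Take $c>1$ with
$c\lambda<1$. On the neighbourhood $\{q:q_i<cp_i\text{ for all }i\}$ of $p$ we
have $P_qV_p\le cP_pV_p\le c\lambda V_p+cbI_C$.
\end{proof}

\section{Adapting the selection probabilities}\label{sec:alg}

An \emph{adaptive chain} is a process $(X_n,\gamma_n)$, adapted to a filtration
$(\F_n)$, such that
\[
\PP(X_{n+1}\in A\mid\F_n)=P_{\gamma_n}(X_n,A).
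\]
It \emph{adapts only on $B$} if $\gamma_n=\gamma_{n-1}$ whenever $X_n\notin B$.
Let $D_n\in[0,1]$ be random variables with
\[
\sup_x\tv{P_{\gamma_n}(x,\cdot)-P_{\gamma_{n-1}}(x,\cdot)}\le D_n .
\]
\begin{enumerate}
\item[\bf(C1)] \emph{Diminishing adaptation.} $D_n\to0$ in probability or,
equivalently, $\E D_n\to0$.
\end{enumerate}
In an \emph{adaptive RSGS} the parameter is $p^n\in\Gamma$. Given $\F_n$, block
$i$ is selected with probability $p^n_i$ and updated by $Pr_i$. Here we take
$D_n=\frac12|p^n-p^{n-1}|$.

The algorithms of \cite{CLR} have deterministic checkpoints
$0=n_0<n_1<\cdots$. At time $n_i$ they compute candidate weights
$q^i\in\Gamma$, and
\begin{equation}\label{eq:steps}
|q^i-q^{i-1}|\le\delta_i\quad\text{for a deterministic sequence }\delta_i\to0 .
\end{equation}
Indeed, $q^i=w^i/|w^i|$, where $w^i$ is obtained from $w^{i-1}$ by a step of
prescribed length $a_i\to0$ followed by Euclidean projection onto a convex
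subset of $[\epsilon,1]^s$. The projection is Lipschitz, and so is the
normalisation on that set. Nothing else about the candidates will matter. They
are used in one of two ways.
\begin{itemize}
\item The \emph{ARSGS} \cite[Algorithm 5]{CLR} sets $p^{n_i}=q^i$ for every
$i\ge1$.
\item The \emph{modified ARSGS} \cite[Algorithm 10]{CLR} does so for those
$i\ge1$ with $X_{n_i}\in B$.
\end{itemize}
At all other times $p^n=p^{n-1}$.

\section{Ergodicity of the modified Adaptive Gibbs Sampler}\label{sec:erg}

The proof of Theorem \ref{thm:main} is organised around two sequences, each
defined through non-adaptive chains:
\[
r_j=\sup_{x\in B,\ \gamma\in\Gamma}\tv{P_\gamma^j(x,\cdot)-\pi},
\qquad
e_n=\E\tv{P_{\gamma_0}^n(X_0,\cdot)-\pi}.
\]

\begin{lemma}\label{lem:tel}
If an adaptive chain adapts only on $B$, then
\begin{equation}\label{eq:main}
\tv{\Law(X_n)-\pi}\le e_n+\sum_{j=1}^{n-1}\min\{2r_j,\ j\,\E D_{n-j}\}.
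\end{equation}
In particular, it is ergodic if $e_n\to0$, $\sum_jr_j<\infty$ and {\rm(C1)}
holds.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:tel}]
Fix a measurable set $A$, and for $0\le k\le n$ let
$u_k=\E P_{\gamma_k}^{n-k}(X_k,A)$. Then $u_n=\PP(X_n\in A)$ and
$|u_0-\pi(A)|\le e_n$. Conditioning on $\F_{k-1}$ shows that
$u_{k-1}=\E P_{\gamma_{k-1}}^{n-k}(X_k,A)$. With $j=n-k$, therefore,
\[
u_k-u_{k-1}=\E\big[P_{\gamma_k}^{j}(X_k,A)-P_{\gamma_{k-1}}^{j}(X_k,A)\big].
\]
The bracket vanishes unless $X_k\in B$, so its modulus is at most $2r_j$. It is
also at most $jD_k$, by the identity
\begin{equation}\label{eq:powers}
P^j-Q^j=\sum_{t=0}^{j-1}P^t(P-Q)Q^{j-1-t}.
\end{equation}
Summing over $k$ proves \eqref{eq:main}. Under (C1), the $j$th term of
\eqref{eq:main} tends to zero as $n\to\infty$. It is bounded by $2r_j$, so
dominated convergence gives the last assertion.
\end{proof}

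\begin{lemma}\label{lem:unif}
For RSGS kernels satisfying {\rm(A2)} and {\rm(A4)}, there are $M,N<\infty$
such that $r_j\le M2^{-\lfloor j/N\rfloor}$ for all $j$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:unif}]
Fix $p\in\Gamma$ and write $V=V_p$. Since
$\epsilon Pr_iV\le P_pV\le(\lambda+b)V$, each $Pr_i$ preserves $\{V<\infty\}$
and has finite norm $\|Pr_i\|_V$. Thus $q\mapsto P_q=\sum_iq_iPr_i$ is
continuous in this norm. By Lemma \ref{lem:kernels} and Theorem A there is an
$N_p$ such that
\begin{equation}\label{eq:half}
\|P_q^{N_p}-\Pi\|_V<\tfrac12
\end{equation}
holds for $q=p$, and hence for all $q$ in an open neighbourhood $U_p$ of $p$.
As $(P_q^{N_p}-\Pi)^k=P_q^{kN_p}-\Pi$ for $k\ge1$, and the distance to $\pi$
does not increase,
\[
\tv{P_q^j(x,\cdot)-\pi}\le V_p(x)\,2^{-\lfloor j/N_p\rfloor},\qquad q\in U_p .
\]
Finitely many of the sets $U_p$ cover the compact set $\Gamma$, and each $V_p$
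is bounded on $B$.
\end{proof}

These two lemmas give ergodicity as soon as (C1) is granted, as it is in
\cite{CLR}. The following lemma checks (C1).

\begin{lemma}\label{lem:dim}
Assume {\rm(A2)}, {\rm(A4)} and $e_n\to0$. Then the modified ARSGS satisfies
{\rm(C1)}.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:dim}]
We first find $\theta\in(0,1)$ with the following property: for every $p$, a
\emph{stationary} $P_p$-chain misses $B$ at $m$ prescribed times, and hits it
at a later prescribed time, with probability at most $\theta^m$. If $\pi(B)=0$,
any $\theta$ will do. Otherwise take $\theta^2\ge1-(1-\rho^2)\pi(B)$. If $g$
vanishes on $B$, then $\pi(g)^2\le(1-\pi(B))\|g\|_2^2$, and so for $t\ge1$
\[
\|P_p^tg\|_2^2\le\pi(g)^2+\rho^2\big(\|g\|_2^2-\pi(g)^2\big)
\le\theta^2\|g\|_2^2 .
\]
Also $\|I_{B^c}\|_2\le\theta$. The probability of the $m$ misses, which has the
form $\pi(I_{B^c}P_p^{t_1}I_{B^c}\cdots P_p^{t_{m-1}}I_{B^c})$, is therefore at
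most $\theta^m$.

Call $i$ a success if $i=0$ or $X_{n_i}\in B$. Let $H_{i,l}$ be the event that
$i-l$ and $i$ are consecutive successes. From one success to the next the
algorithm uses a fixed kernel. For $l<i$, the event requires the corresponding
Markov chain, started in $B$, to miss $B$ at $l-1$ checkpoints and hit it at
the next. Ignore the first $\lceil l/2\rceil-1$ misses. At the following
checkpoint, the law of this Markov chain is within $r_{\lceil l/2\rceil}$ of
$\pi$. For $l=i$ argue in the same way from $X_0$. This gives
\[
\PP(H_{i,l})\le r_{\lceil l/2\rceil}+\theta^{\lfloor l/2\rfloor}\quad(l<i),
\qquad
\PP(H_{i,i})\le e_{\lceil i/2\rceil}+\theta^{\lfloor i/2\rfloor}.
\]
The weights change only at successes, so by \eqref{eq:steps}
\[
\E D_{n_i}\le\PP(H_{i,i})
+\sum_{l=1}^{i-1}\PP(H_{i,l})\min\{1,\ \delta_{i-l+1}+\dots+\delta_i\}.
\]
This tends to zero by Lemma \ref{lem:unif} and dominated convergence. Between
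checkpoints $D_n=0$.
\end{proof}

\begin{theorem}[{\cite[Theorem 13]{CLR}}]\label{thm:main}
For RSGS kernels, {\rm(A2)} implies {\rm(A3)}. Suppose that {\rm(A2)} and
{\rm(A4)} hold and that $V_{p^0}(X_0)<\infty$ almost surely. Then the modified
ARSGS is ergodic. So is every adaptive RSGS that adapts only on $B$ and
satisfies {\rm(C1)}.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:kernels} gives (A3). By Theorem A,
$\tv{P_{p^0}^n(X_0,\cdot)-\pi}\to0$ almost surely, so $e_n\to0$. Lemma
\ref{lem:unif} gives $\sum_jr_j<\infty$, and Lemma \ref{lem:dim} gives (C1) for
the modified ARSGS. Apply Lemma \ref{lem:tel}.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item[\bf1)] The statement in \cite{CLR} assumes $\E V_{p^0}(X_0)<\infty$.
Almost sure finiteness is enough here because no moment of the adaptive chain
is estimated.
\item[\bf2)] Inequality \eqref{eq:main} also gives a rate. If
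$\E D_k\le\delta\le\frac12$ for $n/2\le k\le n$, then the error at time $n$ is
at most $e_n+O\big(\delta\log^2(1/\delta)+2^{-n/(2N)}\big)$.
\item[\bf3)] We used only the reversibility of the kernels $Pr_i$. The theorem
therefore covers Metropolis-within-Gibbs samplers with fixed proposals and
adapted weights.
\end{enumerate}

\section{Adapting on the whole space}\label{sec:noB}

The first remark after Theorem 13 of \cite{CLR} leaves open whether the
unmodified ARSGS is ergodic. By \eqref{eq:steps}, the next result applies to
that algorithm.

\begin{theorem}\label{thm:noB}
Assume {\rm(A2)}. Consider an adaptive RSGS with $|p^n-p^{n-1}|\le\eta_n$ for a
deterministic sequence $\eta_n\to0$. It is ergodic in each of the following
cases.
\begin{enumerate}
\item[\rm(a)] $\Law(X_0)$ is absolutely continuous with respect to $\pi$.
\item[\rm(b)] $\Law(X_0)$ is arbitrary, $\pi$ has a positive density on $\X$
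with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_s$ of
$\sigma$-finite measures, and from every $x\in\X$ each $Pr_i$ draws block $i$
from a law that is absolutely continuous with respect to $\mu_i$.
\end{enumerate}
\end{theorem}

The proof is a counting argument. Over $N$ late steps the chain is dominated by
one of polynomially many fixed kernels, and each of these contracts in
$L_2(\pi)$ by the exponentially small factor $\rho^N$. The transient example in
\cite{LRR} shows that some assumption such as (A2) is necessary.

\section{Adapting general kernels}\label{sec:general}

Now let $\Gamma$ be any compact space. Let $P_\gamma$, $\gamma\in\Gamma$, be
jointly measurable, $\pi$-invariant, $\pi$-irreducible, aperiodic kernels on a
countably generated state space. Theorem 12 of \cite{CLR} asserts ergodicity in
this generality, for chains that adapt only on $B$, under (C1), (A3), (A4) and
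an initial moment condition. Read literally, it lacks a hypothesis, since (A3)
does not make the aperiodicity uniform.

\medskip
\noindent{\bf Example.} Let $\pi$ be uniform on $\X=B=\{0,1\}$ and let
$\Gamma=[0,\frac12]$. For $\gamma>0$, let $P_\gamma$ change the state with
probability $1-\gamma$, and put $P_0=P_{1/2}$. Take $V(0)=1$, $V(1)=2$ and
$C=\{0\}$. For every $\gamma$ we have $P_\gamma(0,\{1\})\ge\frac12$ and
$P_\gamma V\le\frac34V+2I_C$, so (A3) and (A4) hold. The sequence
$\gamma_n=2^{-n-3}$ satisfies (C1). Yet from $X_0=0$ the chain alternates for
ever with probability at least $\frac34$, so $\PP(X_{2n}=0)\ge\frac34$ for all
$n$.
\medskip

The following condition repairs the statement.
\begin{enumerate}
\item[\bf(A5)] For every $\gamma\in\Gamma$ and $\eta>0$ there is an $n$ such
that $\tv{P_{\gamma'}^n(x,\cdot)-\pi}\le\eta V_\gamma(x)$ for all $x$ and all
$\gamma'$ in some neighbourhood of $\gamma$.
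\end{enumerate}
It follows from a locally uniform bound
$\tv{P_{\gamma'}^n(x,\cdot)-\pi}\le K\kappa^nV_\gamma(x)$ with $\kappa<1$,
which is the bound that the containment argument relies on. By Theorem A and
\eqref{eq:powers}, it also follows from (A3) whenever
$\gamma\mapsto P_\gamma(x,\cdot)$ is continuous in total variation, uniformly
in $x$. RSGS kernels have this continuity, so the example does not affect
Theorem 13 of \cite{CLR}.

\begin{theorem}\label{thm:general}
Assume {\rm(A3)}, {\rm(A4)} and {\rm(A5)}. An adaptive chain that adapts only
on $B$, satisfies {\rm(C1)} and has $V_{\gamma_0}(X_0)<\infty$ almost surely is
ergodic.
\end{theorem}

\section{Discussion}\label{sec:disc}

For an algorithm with diminishing adaptation that adapts only on a set $B$,
Lemma \ref{lem:tel} reduces ergodicity to the convergence of non-adaptive
chains started from $B$ and from $X_0$. The lemma asks only for a summable
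rate, so it also applies to kernels with $r_j=O(j^{-\alpha})$, $\alpha>1$.

Theorem \ref{thm:noB} needs no set $B$, but its proof uses a deterministic
bound on the changes of the weights. The weights of the modified ARSGS need not
obey such a bound, so Theorem \ref{thm:noB} does not replace Theorem
\ref{thm:main}. Neither result says whether the weights converge to the
pseudo-optimal ones, which is the open problem posed in \cite{CLR}.

\section{SUPPLEMENTARY MATERIAL}\label{sec:supp}

\begin{proof}[\bf Proof of Theorem \ref{thm:noB}]
Let $q\in\Gamma$ and $G\in\F_n$. Suppose that on $G$ we have
$p_i^{n+k}\le cq_i$ for all $i$ and all $0\le k<N$. Conditioning successively
on $\F_{n+N-1},\dots,\F_n$ gives
\begin{equation}\label{eq:dom}
\E[I_Gf(X_{n+N})]\le c^N\,\E[I_GP_q^Nf(X_n)],\qquad f\ge0 .
\end{equation}

\noindent{\bf Step 1.} Suppose that $X_0$ has a bounded density with respect to
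$\pi$. By \eqref{eq:dom} with $N=1$ and $c=1/\epsilon$, every $X_n$ has a
bounded density $h_n$.

Fix $N$. A grid of side $N^{-2}$ partitions $\Gamma$ into at most $N^{2s}$
non-empty cells. Choose a point $q(j)$ in cell $j$. Let $G_j$ be the event that
$p^n$ lies in that cell, and let $g_j$ be the density of the measure
$\PP(\{X_n\in\cdot\}\cap G_j)$. Then $0\le g_j\le h_n$ and $\sum_j\pi(g_j)=1$.
Take $n$ so large that $\eta_k\le N^{-3}$ for all $k>n$. On $G_j$, for
$0\le k<N$,
\[
p_i^{n+k}\le q(j)_i+\frac2{N^2}\le\Big(1+\frac2{\epsilon N^2}\Big)q(j)_i .
\]
Put $c_N=e^{2/(\epsilon N)}$. By \eqref{eq:dom} and reversibility,
\[
0\le h_{n+N}\le c_N\sum_jP_{q(j)}^Ng_j
=c_N\Big(1+\sum_j(P_{q(j)}^N-\Pi)g_j\Big).
\]
Lemma \ref{lem:kernels} now gives
\[
\|h_{n+N}\|_2\le c_N+\kappa_N\|h_n\|_2,\qquad \kappa_N=c_NN^{2s}\rho^N .
\]
When $\kappa_N<1$, iteration yields
$\limsup_n\|h_n\|_2\le c_N/(1-\kappa_N)$. As $N\to\infty$ we have $c_N\to1$ and
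$\kappa_N\to0$. Hence $\|h_n-1\|_2^2=\|h_n\|_2^2-1\to0$, and the chain is
ergodic.

\medskip
\noindent{\bf Step 2.} For a general start, fix $m$. Let the part of
$\Law(X_m)$ that is singular with respect to $\pi$ have mass $\sigma_m$ and be
carried by a $\pi$-null set $Z$. Let $h$ be the density of the remaining part.
If the event $G=\{X_m\notin Z,\ h(X_m)\le M\}$ has positive probability, then
Step 1 applies under $\PP(\cdot\mid G)$ to the chain from time $m$ onwards. In
any case $\limsup_n\tv{\Law(X_n)-\pi}\le1-\PP(G)$. Letting $M\to\infty$ gives
\[
\limsup_n\tv{\Law(X_n)-\pi}\le\sigma_m .
\]
In case (a), $\sigma_0=0$.

In case (b), let $(i_1,\dots,i_m)$ be a sequence that contains every index, and
apply $Pr_{i_1},\dots,Pr_{i_m}$ in turn from a point $x$. By Fubini's theorem,
the joint law of the $m$ draws is absolutely continuous with respect to
$\mu_{i_1}\otimes\dots\otimes\mu_{i_m}$. The final state consists of the last
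draw for each block. Its law is thus absolutely continuous with respect to
$\mu$ on $\X$, and so with respect to $\pi$. The probability that the adaptive
chain selects this sequence and has $X_m\in Z$ is at most
$\E[Pr_{i_1}\cdots Pr_{i_m}(X_0,Z)]=0$. Therefore $\sigma_m$ is at most the
probability that some block is not selected in the first $m$ steps, which is at
most $s(1-\epsilon)^m$. Let $m\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
Fix $\gamma$, and write $V=V_\gamma$ and $K=b/(1-\lambda)$. Let
$P=P_{\gamma'}$, with $\gamma'$ in both of the neighbourhoods given by (A3) and
(A5). Iterating \eqref{eq:drift} gives $P^nV\le\lambda^nV+K$. For $|f|\le V$
and $V(x)<\infty$, integrate $P^nf$ against $P^n(x,\cdot)-\pi$ to obtain
\begin{align*}
|P^{2n}f(x)-\pi(f)|
&\le\lambda^n\big(P^nV(x)+\pi(V)\big)+2K\tv{P^n(x,\cdot)-\pi}\\
&\le\big[\lambda^n(1+K+\pi(V))+2K\eta\big]V(x).
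\end{align*}
Take $\eta=1/(8K)$. The integer $n$ in (A5) may be increased freely, and
$\pi(V)<\infty$ by Theorem A, so the square bracket can be made smaller than
$\frac12$. This is \eqref{eq:half} on a neighbourhood of $\gamma$. The rest of
the proof of Lemma \ref{lem:unif} gives $\sum_jr_j<\infty$. Theorem A gives
$e_n\to0$, and Lemma \ref{lem:tel} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} C. Andrieu and \'E. Moulines (2006). On the ergodicity properties
of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} {\bf16},
1462--1505.

\bibitem{AT} C. Andrieu and J. Thoms (2008). A tutorial on adaptive MCMC.
\emph{Stat. Comput.} {\bf18}, 343--373.

\bibitem{AR} Y. F. Atchad\'e and J. S. Rosenthal (2005). On adaptive Markov
chain Monte Carlo algorithms. \emph{Bernoulli} {\bf11}, 815--828.

\bibitem{BRR} Y. Bai, G. O. Roberts and J. S. Rosenthal (2011). On the
containment condition for adaptive Markov chain Monte Carlo algorithms.
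\emph{Adv. Appl. Stat.} {\bf21}, 1--54.

\bibitem{BR} A. Brown and J. S. Rosenthal (2024). Weak convergence of adaptive
Markov chain Monte Carlo. arXiv:2406.00820.

\bibitem{CLR} C. Chimisov, K. {\L}atuszy\'nski and G. O. Roberts (2018).
Adapting the Gibbs sampler. arXiv:1801.09299.

\bibitem{Chotard} A. Chotard (2026). Ergodicity of an adaptive MCMC sampler
under a probability bound. arXiv:2602.06568.

\bibitem{Craiu} R. V. Craiu, L. Gray, K. {\L}atuszy\'nski, N. Madras,
G. O. Roberts and J. S. Rosenthal (2015). Stability of adversarial Markov
chains, with an application to adaptive MCMC algorithms.
\emph{Ann. Appl. Probab.} {\bf25}, 3592--3623.

\bibitem{GLR} M. A. Gallegos-Herrada, D. Ledvinka and J. S. Rosenthal (2023).
Equivalences of geometric ergodicity of Markov chains. arXiv:2203.04395.

\bibitem{JRR} G. L. Jones, G. O. Roberts and J. S. Rosenthal (2014).
Convergence of conditional Metropolis--Hastings samplers.
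\emph{Adv. Appl. Probab.} {\bf46}, 422--445.

\bibitem{Kartashov} N. V. Kartashov (1996). \emph{Strong Stable Markov Chains}.
VSP, Utrecht.

\bibitem{LV} P. Laitinen and M. Vihola (2024). An invitation to adaptive Markov
chain Monte Carlo convergence theory. arXiv:2408.14903.

\bibitem{LRR} K. {\L}atuszy\'nski, G. O. Roberts and J. S. Rosenthal (2013).
Adaptive Gibbs samplers and related MCMC methods. \emph{Ann. Appl. Probab.}
{\bf23}, 66--98.

\bibitem{MT} S. Meyn and R. L. Tweedie (2009). \emph{Markov Chains and
Stochastic Stability}, 2nd ed. Cambridge University Press.

\bibitem{RR97} G. O. Roberts and J. S. Rosenthal (1997). Geometric ergodicity
and hybrid Markov chains. \emph{Electron. Commun. Probab.} {\bf2}, 13--25.

\bibitem{RR07} G. O. Roberts and J. S. Rosenthal (2007). Coupling and
ergodicity of adaptive Markov chain Monte Carlo algorithms.
\emph{J. Appl. Probab.} {\bf44}, 458--475.

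\bibitem{RT} G. O. Roberts and R. L. Tweedie (2001). Geometric $L^2$ and $L^1$
convergence are equivalent for reversible Markov chains.
\emph{J. Appl. Probab.} {\bf38A}, 37--41.

\end{thebibliography}
\end{document}
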